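\documentclass{article}
\usepackage{amssymb,amsthm,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\regret}{\mathrm{regret}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\idx}[1]{\mathbf{1}\left[#1\right]}
\newcommand{\muhat}{\hat{\mu}}
\newcommand{\ucb}{\overline{\mu}}
\newcommand{\pax}[1]{\left(#1\right)}
\newcommand{\brx}[1]{\left\{#1\right\}}
\newcommand{\ep}{\epsilon}

\title{A Note on the Union Bound for KL-UCB+ Policy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\allowdisplaybreaks[4]

\begin{abstract}
This note considers the finite-time regret bound of Honda (2019), which shows
that KL-UCB+ policy is asymptotically optimal for Bernoulli bandits.
Its known proof evaluates a waiting time of the optimal arm through an
exponential moment of the empirical divergence.
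We show that the Chernoff bound and a plain union bound are enough, as in the
analysis of UCB1, because of a two-line inequality for the KL divergence.
The resulting remainder term is also smaller than the one given by the known proof.
\end{abstract}

\section{Overview}
For the stochastic bandit with Bernoulli rewards, the regret lower bound of
\cite{lai} is attained by KL-UCB policy \cite{burnetas}\cite{cappe}, which
explores at level $\log t$ in round $t$.
KL-UCB+ policy \cite{garivier} lowers this level to $\log (t/N_i(t))$ for an arm
that has been sampled $N_i(t)$ times.
Modified forms of it were analyzed in
\cite{kaufmann}\cite{lattimore}\cite{menard}, and the unmodified policy was
shown to be asymptotically optimal by Honda \cite{honda}, through a finite-time
bound for the general level $\log(t/N_i(t)^{\alpha})$.

The main task in these analyses is to count the rounds in which the score of the
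optimal arm is below $\mu^*-\ep$.
For UCB1 \cite{auer} such rounds are counted by applying a concentration bound to each round
and each sample size and adding up the results.
At level $\log t$ this method appears to give terms of order $1/t$, whose sum diverges.
The usual remedies are to raise the level and to bound a
boundary-crossing probability by peeling \cite{cappe}\cite{lattimore}.
The proof in \cite{honda} instead follows
\cite{honda_colt}\cite{honda_imed}: it bounds the waiting time of the optimal arm by an
exponential of the empirical divergence, and evaluates its expectation by a
Stieltjes integration by parts.

In this note we show that no remedy is needed. For $x\le\mu^*-\ep$ we have
\[
d(x,\mu^*)\ge\pax{1+\frac{\ep}{\mu^*}}d(x,\mu^*-\ep)+\gamma
\]
with an explicit $\gamma>0$, where $d$ is the Bernoulli KL divergence.
Put into the Chernoff bound, the factor $1+\ep/\mu^*$ makes the sum over rounds
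converge, and the term $\gamma$ makes the sum over sample sizes converge.

Each of these two gains is known separately.
The additive one is standard \cite{honda_colt}\cite[Lemma 10.2]{book} and is the one
used in \cite{honda}.
Fan and Glynn \cite{fan} observed that the ratio of two such Bernoulli
divergences stays away from one, and showed that this ratio governs the tail exponent of
the regret of KL-UCB.
Our point is that using both gains at once reduces the theorem of \cite{honda}
to the union bound of \cite{auer}.
The decomposition of the regret and the treatment of the suboptimal arms are
the standard ones and follow \cite{honda}, except that we also count the initial pulls.

It should be noted that the remainder term stated in \cite[Theorem 1]{honda} is
smaller, by the factor $2^{\alpha+2}$, than the one reached at the end of its proof.
Section~\ref{sec_result} improves on the latter for every $\alpha\ge0$.
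It also gives the stated term for $\alpha\le 3$, which includes KL-UCB and KL-UCB+.
The appendix recovers the missing factor for $\alpha>3$ by an additional
argument, needed for nothing else, so that the statement is proved exactly as printed.

\section{Problem Setting}
There are $K\ge2$ arms.
Arm $i$ has an i.i.d.\ sequence of rewards in $[0,1]$ with mean $\mu_i$, and the
sequences of different arms are independent.
Bernoulli rewards are a special case.
In round $t$ the agent selects an arm $i(t)$ and receives the next reward of that arm.
We write $i^*$ for the optimal arm, $\mu^*=\mu_{i^*}$, and
\[
\regret(T)=\sum_{t=1}^T(\mu^*-\mu_{i(t)})\,.
\]
Let $\muhat_{i,n}$ be the average of the first $n$ rewards of arm $i$, let
$N_i(t)$ count its pulls in rounds $1,\dots,t-1$, and let
$\muhat_i(t)=\muhat_{i,N_i(t)}$.

The divergence $d(x,y)=x\log\frac{x}{y}+(1-x)\log\frac{1-x}{1-y}$ satisfies,
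by differentiation in $y$,
\begin{align}
d(x,y)=\int_x^y\frac{u-x}{u(1-u)}\,\rd u\,,\qquad 0\le x\le y<1\,.\label{integral}
\end{align}
In this range it is continuous, strictly decreasing in $x$ and strictly increasing in $y$.
We use the Chernoff--Hoeffding bounds \cite[Theorem 1]{hoeffding}: for $z>0$,
\begin{align}
\Pr[\muhat_{i,n}\ge\mu_i+z]\le \e^{-2nz^2},\qquad
\Pr[\muhat_{i,n}\le\mu_i,\ n\,d(\muhat_{i,n},\mu_i)\ge z]\le \e^{-z}.
\label{chernoff}
\end{align}

For $\alpha\ge0$, KL-UCB$(\alpha)$ policy tries every arm in the first $K$
rounds, and afterwards selects an arm with the largest score
\[
\ucb_i(t)=\sup\brx{\mu\in[0,1]:
N_i(t)\,d(\muhat_i(t),\mu)\le\log_+\frac{t}{N_i(t)^{\alpha}}},
\]
where ties are broken arbitrarily and $\log_+x=\max\{\log x,0\}$.
KL-UCB and KL-UCB+ are the cases $\alpha=0$ and $\alpha=1$.
The positive part has no effect for $\alpha\le1$.
For $\alpha>1$ it keeps the set nonempty, and expresses the convention, implicit
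in the proof in \cite{honda}, that a score is never below the empirical mean.
For $t>K$ and $u\in(0,1)$ the definition gives
\begin{align}
\ucb_i(t)<u\quad\Leftrightarrow\quad
\muhat_i(t)<u\ \mbox{ and }\ N_i(t)\,d(\muhat_i(t),u)>\log_+\frac{t}{N_i(t)^{\alpha}}\,.
\label{score}
\end{align}

\section{Result}\label{sec_result}
The bound with $C_0$ below is the statement of \cite[Theorem 1]{honda}.
The bound with $C_1$ is what the union bound gives directly.
\begin{theorem}\label{thm}
Let $\alpha\ge0$, $\mu^*<1$ and $0<\ep<(\mu^*-\max_{i\ne i^*}\mu_i)/2$.
For every $T\in\mathbb{N}$, KL-UCB$(\alpha)$ policy satisfies
\[
\E[\regret(T)]\le\sum_{i\ne i^*}(\mu^*-\mu_i)\pax{n_i+\frac1{2\ep^2}}+\min\{C_0,C_1\}\,,
\]
where $n_i=\sup\{x\ge0:x^{\alpha}\e^{xd(\mu_i+\ep,\mu^*-\ep)}\le T\}$ and, with
$\gamma=\ep^2/(2\mu^*(1-\mu^*+\ep))$,
\begin{align*}
C_0&=\e\,\Gamma(\alpha+2)\pax{1+\log\frac1{1-\mu^*}}
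\pax{\frac{\mu^*(1-\mu^*+\ep)}{\ep^2}}^{\alpha+2},\\
C_1&=\pax{1+\frac{\mu^*}{\ep}}\frac{\e^{\gamma}\,\Gamma(\alpha+1)}{\gamma^{\alpha+1}}\,.
\end{align*}
\end{theorem}

\begin{remark}{\rm
Since $n_i\le\max\{1,(\log T)/d(\mu_i+\ep,\mu^*-\ep)\}$, letting $T\to\infty$ and
then $\ep\to0$ gives
\[
\limsup_{T\to\infty}\frac{\E[\regret(T)]}{\log T}
\le\sum_{i\ne i^*}\frac{\mu^*-\mu_i}{d(\mu_i,\mu^*)}\,,
\]
which matches the lower bound of \cite{lai} for Bernoulli rewards.
}\end{remark}

\begin{remark}{\rm
As $\ep\to0$, the order of $C_1$ is $\ep^{-2\alpha-3}$ and that of $C_0$ is
$\ep^{-2\alpha-4}$. Moreover $C_1$ stays bounded as $\mu^*\to1$.
The proof in \cite{honda}, whose $\ep'$ is our $\gamma$, ends with
$2^{\alpha+2}C_0$. By \eqref{compare} below this is at least $8(\alpha+1)C_1$.
}\end{remark}

\begin{proof}
Write $p=\mu^*$ and $q=\mu^*-\ep$.
Then $\ep<p/2$, and $\mu_i+\ep<q$ for $i\neq i^*$.
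If the selected arm has a score below $q$ then so does the optimal arm. Hence
\begin{align}
\regret(T)&\le\sum_{i\ne i^*}(\mu^*-\mu_i)
\underbrace{\sum_{t=1}^T\idx{i(t)=i,\ (t\le K\mbox{ or }\ucb_i(t)\ge q)}}_{\mathrm{(A)}}
\nonumber\\
&\quad+\underbrace{\sum_{t=K+1}^T\idx{\ucb_{i^*}(t)<q}}_{\mathrm{(B)}}\,.\label{decomp}
\end{align}

We begin with (A).
If $N_i(t)=n>n_i$ and $\muhat_{i,n}<\mu_i+\ep$, then
$n\,d(\muhat_{i,n},q)\ge n\,d(\mu_i+\ep,q)>\log_+(T/n^{\alpha})$, and
$\ucb_i(t)<q$ by \eqref{score}.
Different pulls of arm $i$ have different values of $N_i(t)$, so
\begin{align}
\mathrm{(A)}\le1+n_i+\sum_{n>n_i}\idx{\muhat_{i,n}\ge\mu_i+\ep}\,,\label{a_count}
\end{align}
where $1$ accounts for the initial pull.
Let $c=2\ep^2<1/2$. If $n_i\ge1$, then \eqref{chernoff} and the convexity of $\e^{-cu}$ give
\[
\E[\mathrm{(A)}]\le1+n_i+\int_{3/2}^{\infty}\e^{-cu}\,\rd u
=n_i+\frac{c+\e^{-3c/2}}{c}\le n_i+\frac1{2\ep^2}\,,
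\]
because the numerator is convex in $c$ and at most $1$ at $c=0$ and $c=1/2$.
If $n_i<1$, the same bound follows from
$\mathrm{(A)}\le T<\e^{d(0,q)}=1/(1-q)\le1/\ep\le 1/(2\ep^2)$.

We turn to (B). For $0\le x\le q$, formula \eqref{integral} gives
$d(x,q)\le(q-x)/(1-q)$, and therefore
\begin{align}
d(x,p)-d(x,q)=\int_q^p\frac{u-x}{u(1-u)}\,\rd u
\ge\frac{\ep(q-x)+\ep^2/2}{p(1-q)}
\ge\frac{\ep}{p}\,d(x,q)+\gamma\,.\label{key}
\end{align}
By \eqref{score} and \eqref{key}, the event $\{\ucb_{i^*}(t)<q,\,N_{i^*}(t)=m\}$ implies
\[
\muhat_{i^*,m}<p\quad\mbox{and}\quad
m\,d(\muhat_{i^*,m},p)\ge\pax{1+\frac{\ep}{p}}\log_+\frac{t}{m^{\alpha}}+\gamma m\,.
\]
Applying \eqref{chernoff} and bounding a nonincreasing sum by an integral, we obtain
\begin{align}
\sum_{t=K+1}^T\Pr[\ucb_{i^*}(t)<q,\,N_{i^*}(t)=m]
&\le\e^{-\gamma m}\int_0^{\infty}\min\brx{1,\pax{\frac{m^{\alpha}}{t}}^{1+\ep/p}}\rd t
\nonumber\\
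&=\pax{1+\frac{p}{\ep}}m^{\alpha}\e^{-\gamma m}\,.\label{union}
\end{align}
It remains to sum over $m$. For any $\lambda>0$,
\begin{align}
\sum_{m\ge1}m^{\alpha}\e^{-\lambda m}
\le\sum_{m\ge1}\int_m^{m+1}u^{\alpha}\e^{-\lambda(u-1)}\,\rd u
\le\frac{\e^{\lambda}\,\Gamma(\alpha+1)}{\lambda^{\alpha+1}}\,.\label{gamma}
\end{align}
Thus $\E[\mathrm{(B)}]\le C_1$, and the bound with $C_1$ is proved for all $\alpha\ge0$.

Finally we compare the constants. Let $\ell=1+\log\frac1{1-p}$, so that
$C_0=\e\,\ell\,\Gamma(\alpha+2)(2\gamma)^{-\alpha-2}$.
We have $\ell\ge3p$, since the minimum of $\ell-3p$ is $\log3-1>0$.
We also have $2\gamma\le\ep$, since $p(1-q)=\ep+q(1-p)$.
Together with $\ep<p/2$ and $\e^{\gamma}\le\e^{1/4}\le\e/2$, these give
\begin{align}
1+\frac{p}{\ep}\le\frac{3p}{2\ep}\le\frac{\ell}{4\gamma}
\qquad\mbox{and}\qquad
C_1\le\frac{2^{\alpha-1}}{\alpha+1}\,C_0\,.\label{compare}
\end{align}
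By convexity $2^{\alpha-1}\le\alpha+1$ on $[0,3]$, so $C_1\le C_0$ there.
The constant $C_0$ for $\alpha>3$ is obtained in Appendix~\ref{app}.
\end{proof}

\begin{remark}{\rm
Without the term $(\ep/p)d(x,q)$ in \eqref{key}, the integral in \eqref{union} would diverge.
This term is available because $d(x,q)$ grows at most linearly in $q-x$.
For normal distributions with known variance the ratio of the two divergences
tends to one as $x\to-\infty$ (see \cite{fan}), and no inequality of the form
\eqref{key} holds.
}\end{remark}

\appendix
\section{The Stated Constant for $\alpha>3$}\label{app}
To gain the factor that is exponential in $\alpha$, we have to double the rate $\gamma$ in
\eqref{union}. This is possible outside a set of rare rounds, which we charge to
the suboptimal arms.
The room for them comes from the following case of Daley's bound on the renewal
function \cite{daley}. We include a proof, based on the moment identities of
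Kingman \cite{kingman}.

\begin{lemma}\label{lem}
If the rewards of arm $i$ have variance $\sigma_i^2$, then
$\sum_{n\ge1}\Pr[\muhat_{i,n}\ge\mu_i+s]\le\sigma_i^2/s^2$ for all $s>0$.
\end{lemma}
\begin{proof}
Let $Z_0=0$, $Z_n=n(\muhat_{i,n}-\mu_i-s)$, $M_n=\sup_{k\ge n}Z_k$ and
$I_n=M_n-M_{n+1}=(Z_n-M_{n+1})_+$.
Then $I_n$ is independent of $Z_n$ and distributed as $I_0$, and $M_0$ has finite
moments by \eqref{chernoff}.
We have $M_1=M_0-I_0$ with $M_0I_0=0$, and $M_1$ is also the sum of $Z_1$ and an
independent copy of $M_0$.
Comparing the first two moments gives $\E[I_0]=s$ and $\E[I_0^2]=2s(b-\E[M_0])$, where
$b=(\sigma_i^2+s^2)/(2s)$. Hence
\[
\E[\min\{I_0,b\}]\ge\E\left[I_0-\frac{I_0^2}{4b}\right]=\frac{s}{2b}\,\E[M_0+b]\,.
\]
The nonnegative, nonincreasing sequence $(M_n+b)_+$ starts at $M_0+b$ and drops by at
least $\min\{I_n,b\}$ at each $n$ with $Z_n\ge0$.
Taking expectations gives $\sum_{n\ge0}\Pr[Z_n\ge0]\le2b/s=1+\sigma_i^2/s^2$,
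and the term $n=0$ equals $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm} with $C_0$ for $\alpha>3$]
Let
\[
\delta=\frac{\ep^2}{2}\min_{u\in[q,p]}\frac1{u(1-u)}\,,\qquad
m_0=\frac{\log20}{\delta}\,,\qquad r=q-\frac{5\ep}{9}\,.
\]
On $[q,p]$ we have $\frac1{u(1-u)}\ge\max\{4,\frac1p+\frac1{1-q}\}$, so
$\delta\ge2\ep^2$ and $\delta\ge(1+\ep)\gamma$.
For $x\le q$ the integral in \eqref{key} is at least $\delta+h$, where
$h=2\delta(q-x)/\ep\ge(\ep/p)d(x,q)$. If $x\le r$, then also $9h/10\ge\delta$. Thus
\begin{align}
d(x,p)-d(x,q)\ge
\begin{cases}
\frac{\ep}{p}\,d(x,q)+\delta\,,&x\le q\,,\\[2pt]
\frac{\ep}{10p}\,d(x,q)+2\delta\,,&x\le r\,.
\end{cases}\label{key2}
\end{align}
Call a round counted in (B) \emph{exceptional} if $N_{i^*}(t)>m_0$ and
$\muhat_{i^*}(t)>r$, and \emph{ordinary} otherwise.

For the ordinary rounds with $N_{i^*}(t)=m$ we repeat \eqref{union} with \eqref{key2} in place of
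\eqref{key}. Their expected number is at most $(1+p/\ep)m^{\alpha}\e^{-\delta m}$ if
$m\le m_0$, and at most $(1+10p/\ep)m^{\alpha}\e^{-2\delta m}$ if $m>m_0$.
In both cases it is at most $20(1+p/\ep)m^{\alpha}\e^{-2\delta m}$.
By \eqref{compare}, and \eqref{gamma} with $\lambda=2(1+\ep)\gamma\le2\min\{\delta,\ep\}$,
the sum over $m$ is at most
\[
\frac{10\,\ell\,\Gamma(\alpha+1)}{(2\gamma)^{\alpha+2}}\cdot
\frac{\e^{2\ep}}{(1+\ep)^{\alpha+1}}\le C_0\,,
\]
where we used $\e^{2\ep}\le(1+\ep)^4$ and $10\le4\e\le\e(\alpha+1)$.

Now suppose that $i\ne i^*$ is pulled in an exceptional round $t$.
Put $n=N_i(t)$, $m=N_{i^*}(t)$ and $u=\ucb_{i^*}(t)\in(r,q)$.
If we had both $n\ge m$ and $\muhat_{i,n}<\muhat_{i^*,m}$, then
\[
n\,d(\muhat_{i,n},u)>m\,d(\muhat_{i^*,m},u)=\log_+\frac{t}{m^{\alpha}}
\ge\log_+\frac{t}{n^{\alpha}}\,,
\]
and \eqref{score} would give $\ucb_i(t)<u$, a contradiction.
So either $n<m$ or $\muhat_{i,n}>r>\mu_i+4\ep/9$.
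Let $L=\sup\{k\ge1:\muhat_{i^*,k}<q\}$, with $\sup\emptyset=0$.
Since $m_0<m\le L$, the number of exceptional pulls of arm $i$ is at most
\begin{align}
\idx{L>m_0}\pax{L+\sum_{n\ge1}\idx{\muhat_{i,n}\ge\mu_i+4\ep/9}}.\label{exceptional}
\end{align}

The quantity $\e^{k(d(\muhat_{i^*,k},p)-d(\muhat_{i^*,k},q))}$ is the product of
$(\frac qp)^X(\frac{1-q}{1-p})^{1-X}$ over the first $k$ rewards $X$ of arm $i^*$.
Each factor has mean at most $1$ by convexity in $X$.
The product is thus a nonnegative supermartingale starting at $1$, and by
Ville's maximal inequality it ever reaches a level $a>0$ with probability at most $1/a$.
By \eqref{key2} it is at least $\e^{\delta k}$ when $\muhat_{i^*,k}<q$, so
$\Pr[L>w]\le\e^{-\delta w}$ for $w\ge0$.
In particular $\Pr[L>m_0]\le1/20$ and $\E[L\,\idx{L>m_0}]\le(m_0+1/\delta)/20$.
As $L$ is independent of the rewards of arm $i$ and $\sigma_i^2\le1/4$,
Lemma~\ref{lem} bounds the expectation of \eqref{exceptional} by
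\[
\frac1{20}\pax{\frac{1+\log20}{\delta}+\frac{81}{64\ep^2}}
\le\frac1{20\ep^2}\pax{2+\frac{81}{64}}<\frac1{6\ep^2}\,.
\]

On the other hand, $\ep^2+\sigma_i^2\le(1-\mu_i)^2/4+\mu_i(1-\mu_i)\le1/3$, so
\eqref{a_count} and Lemma~\ref{lem} give $\E[\mathrm{(A)}]\le n_i+1/(3\ep^2)$.
Every pull of a suboptimal arm is counted in (A), is exceptional, or falls in an
ordinary round. Since $1/3+1/6=1/2$, adding the three contributions gives the bound with $C_0$.
\end{proof}

\end{document}
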